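\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\tr{\mathop{\mathrm{tr}}\nolimits}
\def\Tr{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Optimal estimation errors near the boundary of the state space\\ in adaptive tomography with restricted measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how small the error of quantum state tomography can be made with $N$ copies when the measurements are chosen adaptively from a prescribed set.
For every dimension $d$ and every informationally complete set, we construct a protocol that estimates all available outcome distributions to squared Hellinger distance $O(d^4/N)$, uniformly up to the boundary of the state space.
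Its expected infidelity matches a two-point lower bound at every state and every $N$, within a factor polynomial in $d$.
For semialgebraic measurement sets, we express the optimal rate at a rank-deficient state, and the amount of data needed to reach asymptotic behavior near it, through two geometric exponents.
The familiar laws $1/N$ and $1/\sqrt N$ turn out not to be the only ones.
For multi-qubit states measured one qubit at a time, every rational exponent between $1/2$ and $1$ occurs, and an explicit three-qubit state has optimal infidelity of order $N^{-2/3}$.
The rate is $1/N$ exactly when the kernel of the state is spanned by product vectors.
For a noisy pure state, it is $1/N$ uniformly in the noise strength exactly when the pure state is genuinely multipartite entangled.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quantum tomography turns the outcomes of $N$ measurement trials into an estimate of a density matrix.
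Its accuracy is usually stated as an expected loss, most often the expected infidelity, and it depends on the measurements, on the estimator, and on the true state.
For a fixed state of full rank and very large $N$, the Fisher matrix describes this dependence and the loss is of order $1/N$.

The states prepared in experiments, however, tend to have small eigenvalues.
They lie near the boundary imposed by nonnegativity, where the asymptotic description can fail for all realistic $N$.
Sugiyama, Turner and Murao \cite{STM} studied this failure for maximum likelihood estimation of one qubit with a fixed measurement.
Using a Gaussian approximation and a flat boundary, they found an infidelity of order $1/\sqrt N$ at typical pure states, and a number $N^*$ of trials beyond which the asymptotic theory is reliable.
For Pauli measurements and a state at distance $\delta$ from the boundary, their $N^*$ grows as $\delta^{-1}$ if the state is aligned with a measurement axis, and as $\delta^{-2}$ otherwise.

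Later work showed that alignment can be achieved adaptively, first for one qubit \cite{Bagan,Mahler,AG} and then in any dimension \cite{Chen,FO,Xiao}.
These protocols measure in bases adapted to the estimated eigenvectors, which for several qubits are generally entangled.
Much less is known when only some measurements are available.
For single-qubit measurements, the worst-case cost in trace distance is nearly settled \cite{ADLY}, but this does not reveal how the infidelity depends on the state.
The work closest to ours is that of Struchalin, Kovlakov, Straupe and Kulik \cite{Struchalin}.
They argued from the rank of the Fisher matrix that the $1/N$ law requires outcomes of probability zero, and they proposed a separate sufficient condition.
They observed that such product outcomes exist on $n$ qubits whenever the rank is at most $n$, and found scaling close to $1/N$ in simulations of random bipartite pure states.
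Aasen and G\"arttner \cite{Aasen} used a similar argument to conclude that readout noise restores the $1/\sqrt N$ law.
These works leave open the general form of the question in Ref.~\cite{STM}: given a state, a set of available measurements and a finite $N$, what error is achievable, and when does it become asymptotic?

In this paper we answer this question up to factors independent of $N$ and $\delta$, without approximating either the distributions or the boundary.
In section \ref{sec:review} we fix the setting and recall a lower bound based on pairs of states.
In section \ref{sec:theory} we prove that, for any informationally complete set of measurements, one protocol attains this bound at all states simultaneously.
We then compute the bound near the boundary, which gives the optimal rate and $N^*$.
In section \ref{sec:local} we apply the results to single-qubit measurements.
We characterize the states that allow the $1/N$ law, show that entanglement of the true state lowers $N^*$, and construct states with every rational exponent between the two known ones.
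To our knowledge, such intermediate optimal rates at a fixed state have not been found before.
Section \ref{sec:conclusion} contains our conclusions.

\section{Quantum state tomography and two-point bounds}\label{sec:review}

Let $d\ge2$ and $D:=d^2-1$.
We write a density matrix on $\mathbb C^d$ as $\rho(\bm s)=\openone/d+\bm s\cdot\bm\lambda$, where $\lambda_1,\dots,\lambda_D$ form an orthonormal basis of the traceless Hermitian matrices.
The physical parameters form a compact convex set $S\subset\mathbb R^D$.
A POVM $\bm\Pi=\{\Pi_x\}$ with finitely many outcomes has probabilities
\begin{equation}
p(x|\bm s)=\Tr[\rho(\bm s)\Pi_x]=v_x+\bm w_x\cdot\bm s,\qquad \|\bm w_x\|\le\Tr\Pi_x .
\end{equation}
We use $\Tr$ for traces on $\mathbb C^d$ and $\tr$ for traces on $\mathbb R^D$.
Matrix norms are operator norms.

Let $\M$ be the set of available POVMs.
We assume throughout that $\M$ is informationally complete, meaning that the vectors $\bm w_x$ of all its members together span $\mathbb R^D$.
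A \emph{protocol} measures at most $N$ copies, one at a time, and returns a density matrix $\rho^\est$.
Each POVM is chosen from $\M$, possibly at random and depending on earlier outcomes.
The distinguishability of two states is measured by
\begin{equation}
H(\rho,\sigma):=\sup_{\bm\Pi\in\M}\sum_x\Bigl(\sqrt{\Tr[\rho\Pi_x]}-\sqrt{\Tr[\sigma\Pi_x]}\Bigr)^2\le2 .
\end{equation}
The function $\sqrt H$ is a metric, and $H$ is convex and lower semicontinuous in $\sigma$.

The loss function $\Delta$ is either the squared Hilbert--Schmidt distance or the infidelity,
\begin{equation}
\Delta^{\rm HS}(\rho,\sigma):=\tfrac12\Tr[(\rho-\sigma)^2],\qquad
\Delta^{\rm IF}(\rho,\sigma):=1-\bigl(\Tr|\sqrt\rho\sqrt\sigma|\bigr)^2 .
\end{equation}
In both cases $\sqrt\Delta$ is a metric \cite{GLN}.
If $\M$ contains all POVMs, then $H$ equals $H_{\rm all}=2-2\Tr|\sqrt\rho\sqrt\sigma|$ \cite{FC}.
Hence
\begin{equation}\label{eq:bures}
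H\le H_{\rm all},\qquad \Delta^{\rm IF}\le H_{\rm all}\le2\Delta^{\rm IF}.
\end{equation}

Following Donoho and Liu \cite{DL}, in the pointwise form used by Cai and Low \cite{CL}, we introduce the modulus of continuity
\begin{equation}
\omega_\rho(\eta):=\max\{\Delta(\rho,\sigma):\ \sigma\text{ a state},\ H(\rho,\sigma)\le\eta\}.
\end{equation}
It satisfies
\begin{equation}\label{eq:scaling}
\omega_\rho(L\eta)\le8L^2\,\omega_\rho(\eta)\qquad(L\ge1).
\end{equation}
To see this, let $\sigma_t=(1-t)\rho+t\sigma$ with $t=1/L$.
Convexity gives $H(\rho,\sigma_t)\le tH(\rho,\sigma)$.
On the other hand, $|\sqrt{(1-t)p+tq}-\sqrt p|\ge\frac t2|\sqrt q-\sqrt p|$ for $p,q\ge0$.
Together with Eq.~\eqref{eq:bures} this gives $\Delta^{\rm IF}(\rho,\sigma_t)\ge t^2\Delta^{\rm IF}(\rho,\sigma)/8$, and the same inequality is clear for $\Delta^{\rm HS}$.

A protocol that always returns $\rho$ has no error at $\rho$, so a pointwise lower bound must involve a second state or a requirement of validity.
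We call a number $\beta$ computed from the data a \emph{valid error bar} if, for every true state $\sigma$, the event $\Delta(\sigma,\rho^\est)\le\beta$ has probability at least $0.9$.
The following is Le Cam's two-point argument.

\begin{proposition}\label{prop:lower}
Fix $\rho$ and $N$, and let $\omega:=\omega_\rho(1/(100N))$.
There is a state $\sigma$ such that every protocol has expected loss at least $\omega/5$ at $\rho$ or at $\sigma$.
Moreover, when the true state is $\rho$, every valid error bar is at least $\omega/4$ with probability at least $0.7$.
\end{proposition}

\begin{proof}
Let $\sigma$ attain $\omega$.
Given the past, the next POVM has the same distribution under both states, and the two outcome distributions have affinity $\sum_x\sqrt{p_xq_x}\ge1-1/(200N)$.
By induction, the complete records have affinity at least $1-1/200$.
Their total variation distance is therefore at most $[1-(1-1/200)^2]^{1/2}\le0.1$.

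For every estimate, $\Delta(\rho,\rho^\est)+\Delta(\sigma,\rho^\est)\ge\omega/2$.
So the two expected losses sum to at least $0.9\,\omega/2$.
Under $\rho$, a valid $\beta$ bounds both losses with probability at least $1-0.1-0.2$, and in that event $\beta\ge\omega/4$.
\end{proof}

\section{Theoretical analysis}\label{sec:theory}

In this section we show that Proposition \ref{prop:lower} can be matched without knowledge of $\rho$, and we then evaluate $\omega_\rho$ near the boundary.

\subsection{A Fisher matrix for finite data}

The Fisher matrix $\sum_x\bm w_x\bm w_x^T/p_x$ is unreliable when a probability $p_x$ is smaller than its own statistical error.
We therefore add an error $b_x$ to each denominator, and choose these errors and the experimental design self-consistently.
The determinant argument below is modeled on the Kiefer--Wolfowitz theorem \cite{KW} and on Lewis weights \cite{Lewis}, which have also been developed for losses that are not homogeneous \cite{JLLS}.
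Outcomes with $\bm w_x=0$ carry no information and are omitted from the sums in this subsection and the next.

\begin{lemma}\label{lem:design}
Let $\bm s_0\in S$, $p_x:=p(x|\bm s_0)$ and $\eta>0$.
There are a positive definite $D\times D$ matrix $V$ and a finitely supported probability distribution $\mu$ on $\M$ such that, with $b_x:=(\bm w_x\cdot V\bm w_x)^{1/2}$,
\begin{align}
&\sum_x\frac{b_x^2}{p_x+b_x}\le2\eta\qquad\text{for every }\bm\Pi\in\M,\label{eq:design1}\\
&G:=\sum_{\bm\Pi}\mu(\bm\Pi)\sum_x\frac{\bm w_x\bm w_x^T}{p_x+b_x}\ \ge\ \frac{\eta}{2D}V^{-1}.\label{eq:design2}
\end{align}
\end{lemma}

\begin{proof}
For $V\ge0$ put
\[
\Phi_{\bm\Pi}(V):=\sum_x\int_0^{b_x}\frac{y\,dy}{p_x+y},
\]
and consider the set of $V\ge0$ with $\Phi_{\bm\Pi}(V)\le\eta$ for all $\bm\Pi\in\M$.
This set is closed.
It is bounded because the $\bm w_x$ span $\mathbb R^D$ and each integral diverges as $b_x\to\infty$.
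It contains a positive multiple of the identity $I$, because $\Phi_{\bm\Pi}(tI)\le\sqrt t\sum_x\|\bm w_x\|\le d\sqrt t$.
Let $V>0$ maximize the determinant on this set, and write $G_{\bm\Pi}:=\sum_x\bm w_x\bm w_x^T/(p_x+b_x)$.
Each integrand lies between $y/(p_x+b_x)$ and $b_x/(p_x+b_x)$, so
\begin{equation}\label{eq:phi}
\Phi_{\bm\Pi}(V)\le\tr[G_{\bm\Pi}V]=\sum_x\frac{b_x^2}{p_x+b_x}\le2\Phi_{\bm\Pi}(V).
\end{equation}
This proves Eq.~\eqref{eq:design1}.

As a function of $b_x^2$, each integral has the decreasing derivative $1/[2(p_x+b_x)]$.
Thus $\Phi_{\bm\Pi}$ is concave, with gradient $G_{\bm\Pi}/2$ at $V$.
Suppose that $B\ge0$ satisfies $\tr[G_{\bm\Pi}B]\le\eta$ for all $\bm\Pi$.
For $0\le t\le1$, concavity and Eq.~\eqref{eq:phi} give
\[
\Phi_{\bm\Pi}\bigl((1-t)V+tB\bigr)\le\Phi_{\bm\Pi}(V)+\tfrac t2\tr[G_{\bm\Pi}(B-V)]
\le\bigl(1-\tfrac t2\bigr)\Phi_{\bm\Pi}(V)+\tfrac t2\eta\le\eta .
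\]
The derivative of $\log\det((1-t)V+tB)$ at $t=0$ is therefore nonpositive, that is, $\tr[V^{-1}B]\le D$.
By homogeneity,
\begin{equation}\label{eq:dual}
\sup_{\bm\Pi}\tr[G_{\bm\Pi}B]\ge\frac\eta D\tr[V^{-1}B]\qquad\text{for all }B\ge0 .
\end{equation}

Suppose that the convex hull of the $G_{\bm\Pi}$ missed the open convex set $\{G:G>\eta V^{-1}/(2D)\}$.
A separating hyperplane would give a symmetric $B\ne0$ with $\tr[G_{\bm\Pi}B]\le\tr[GB]$ for all $\bm\Pi$ and all $G$ in that set.
This forces $B\ge0$ and $\sup_{\bm\Pi}\tr[G_{\bm\Pi}B]\le\eta\tr[V^{-1}B]/(2D)$, contradicting Eq.~\eqref{eq:dual}.
Hence some finite convex combination satisfies Eq.~\eqref{eq:design2}.
\end{proof}

\subsection{Adaptive estimator}

A \emph{round} with parameters $(\eta,m)$ starts from a current estimate $\bm s_0\in S$ and the design of Lemma \ref{lem:design}.
It consists of $m$ trials with POVMs drawn independently from $\mu$.
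To an outcome $x$ we assign the vector $\bm\xi=\bm w_x/(p_x+b_x)$, or $\bm\xi=0$ if $\bm w_x=0$.
The new estimate $\bm s_1$ is defined by
\begin{equation}\label{eq:estimator}
\bm s^{\rm li}:=\bm s_0+G^{-1}\Bigl(\frac1m\sum_{i=1}^m\bm\xi_i-\Ex_{\bm s_0}\bm\xi\Bigr),\qquad
\bm s_1:=\mathop{\rm argmin}_{\bm s'\in S}\,(\bm s^{\rm li}-\bm s')\cdot G(\bm s^{\rm li}-\bm s').
\end{equation}
This projection has the form used to approximate the maximum likelihood estimate in Ref.~\cite{STM}.
Here it uses the exact state space and does not depend on the unknown state.

\begin{lemma}\label{lem:round}
Let $\rho=\rho(\bm s)$ be the true state and $h:=H(\rho,\rho(\bm s_0))$.
If $a:=D^2/(\eta m)\le1$, then
\begin{equation}
\bigl(\Ex\,H(\rho,\rho(\bm s_1))^2\bigr)^{1/2}\le536\sqrt a\,(\eta+h).
\end{equation}
\end{lemma}

The lemma does not assume $h\le\eta$.
This allows later rounds to repair an unlucky early one, and it is the reason that no factor $\log N$ will appear in the error.

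\begin{proof}
Put $q_x:=p(x|\bm s)$, $\gamma:=1+h/\eta$ and $\|\bm y\|_*^2:=(2D/\eta)\,\bm y\cdot G\bm y$.
Equation \eqref{eq:design2} implies
\begin{equation}\label{eq:norms}
|\bm w_x\cdot\bm y|\le b_x\|\bm y\|_*,\qquad
\|G^{-1}\bm\xi\|_*\le\frac{2D}\eta\,\frac{b_x}{p_x+b_x}.
\end{equation}

We first bound $R:=\|\bm s_1-\bm s\|_*$.
Since $\Ex_{\bm s}\bm\xi-\Ex_{\bm s_0}\bm\xi=G(\bm s-\bm s_0)$, the vector $\bm s^{\rm li}-\bm s$ is the mean of $m$ independent copies of the centered vector $\bm Z:=G^{-1}(\bm\xi-\Ex_{\bm s}\bm\xi)$.
We have $\|\bm Z\|_*\le4D/\eta$.
Using $q_x\le2p_x+2(\sqrt{q_x}-\sqrt{p_x})^2$ and Eq.~\eqref{eq:design1},
\[
\Ex\|\bm Z\|_*^2\le\frac{4D^2}{\eta^2}\sum_{\bm\Pi}\mu(\bm\Pi)\sum_x\frac{q_xb_x^2}{(p_x+b_x)^2}
\le\frac{4D^2}{\eta^2}(4\eta+2h)\le\frac{16D^2\gamma}\eta .
\]
Projection onto the convex set $S$ does not increase the distance to $\bm s$.
Expanding the second and fourth moments of the mean, and using $\eta m\ge1$, we obtain
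\begin{equation}\label{eq:moments}
\Ex R^2\le16a\gamma,\qquad
\Ex R^4\le\frac{\Ex\|\bm Z\|_*^4}{m^3}+\frac{3(\Ex\|\bm Z\|_*^2)^2}{m^2}
\le\frac{256a^2\gamma}{\eta m}+768a^2\gamma^2\le(32a\gamma)^2 .
\end{equation}

Now take any $\bm\Pi\in\M$, whether or not it was measured, and let $q'_x:=p(x|\bm s_1)$.
By Eq.~\eqref{eq:norms}, $|q'_x-q_x|\le Rb_x$, so
\[
(\sqrt{q'_x}-\sqrt{q_x})^2\le\min\{R^2b_x^2/q_x,\ Rb_x\}.
\]
We divide the outcomes into three classes and apply Eq.~\eqref{eq:design1} to each.
\begin{enumerate}
\item Outcomes with $q_x\ge(p_x+b_x)/8$ contribute at most $16R^2\eta$.
\item Other outcomes with $b_x\ge p_x$ satisfy $b_x\le2b_x^2/(p_x+b_x)$, and contribute at most $4R\eta$.
\item The remaining outcomes have $b_x<p_x$ and $q_x<p_x/4$.
For them $(\sqrt{p_x}-\sqrt{q_x})^2\ge(p_x+b_x)/8$, so their values of $p_x+b_x$ sum to at most $8h$.
By the Cauchy--Schwarz inequality their $b_x$ sum to at most $\sqrt{2\eta\cdot8h}$, and they contribute at most $4R\sqrt{\eta h}$.
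\end{enumerate}
Taking the supremum over $\bm\Pi$ gives $H(\rho,\rho(\bm s_1))\le16R^2\eta+6R\eta\sqrt\gamma$.
By Eq.~\eqref{eq:moments}, the root mean square of the right-hand side is at most $(512a+24\sqrt a)\eta\gamma\le536\sqrt a\,(\eta+h)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every informationally complete $\M$ and every $N\ge4$, there is a protocol with at most $\lceil\log_2\log_2N\rceil$ rounds such that, for every true state $\rho$,
\begin{equation}\label{eq:main}
\bigl(\Ex\,H(\rho,\rho^\est)^2\bigr)^{1/2}\le10^7\,\frac{D^2}N .
\end{equation}
\end{theorem}

\begin{proof}
Let $\eta_0:=10^7D^2/N$ and $\eta_j:=2^{2^j+j-1}\eta_0$.
Let $J\ge0$ be the smallest index with $\eta_J\ge2$, so that $J\le\lceil\log_2\log_2N\rceil$.
Start from the completely mixed state and perform rounds $j=J,J-1,\dots,1$ with parameters $\eta_j$ and
\[
m_j:=\bigl\lceil1072^2D^2\eta_j/\eta_{j-1}^2\bigr\rceil=\bigl\lceil1072^2D^2\,2^{3-j}/\eta_0\bigr\rceil .
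\]
Each round has finitely many possible records, so no question of measurability arises in choosing the designs.

We claim that the root mean square of $H$ before round $j$ is at most $\eta_j$.
This holds for $j=J$, since $H\le2$.
In round $j$ we have $\sqrt a\le\eta_{j-1}/(1072\eta_j)\le1$.
Lemma \ref{lem:round}, applied conditionally on the past, and Minkowski's inequality bound the root mean square after the round by $536\sqrt a\cdot2\eta_j\le\eta_{j-1}$.
The final value is thus at most $\eta_0$.

If $J\ge1$, then $J\le\eta_{J-1}/\eta_0<2/\eta_0$.
The total number of trials is therefore at most $(8\cdot1072^2D^2+2)/\eta_0\le N$.
\end{proof}

We have not optimized the numerical constant, but the order $D^2/N$ cannot be improved for general $\M$.
Consider the POVMs $\{(\openone\pm\bm a\cdot\bm\lambda)/2\}$ with $\|\bm a\|\le1/2$.
For this set $H(\rho(\bm s),\rho(\bm s'))\ge\|\bm s-\bm s'\|^2/32$, and every Fisher matrix has trace at most $1/2$.
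The van Trees inequality \cite{GL} bounds the average of $\|\bm s^\est-\bm s\|^2$ from below by $D^2/(N/2+I_0)$, where $I_0$ is the Fisher information of a fixed smooth prior supported in the interior of $S$.
So for $N\ge2I_0$, every protocol has $\Ex H\ge D^2/(32N)$ at some state.
Particular sets can do better: if all POVMs are allowed, the order is $d^3/N$ up to logarithmic factors \cite{Chen,FO}.

\subsection{Expected losses}

\begin{corollary}\label{cor:opt}
There is a universal constant $C$ such that the protocol of Theorem \ref{thm:main} satisfies
\begin{equation}
\Ex\,\Delta(\rho,\rho^\est)\le Cd^8\,\omega_\rho(1/N)
\end{equation}
for every state $\rho$ and both loss functions.
It also has a valid error bar that is at most $4\omega_\rho(Cd^4/N)$ with probability at least $0.9$.
\end{corollary}

\begin{proof}
Write $H=H(\rho,\rho^\est)$.
By Eq.~\eqref{eq:scaling}, $\Delta(\rho,\rho^\est)\le\omega_\rho(H)\le8(1+N^2H^2)\,\omega_\rho(1/N)$, and the first claim follows from Eq.~\eqref{eq:main}.

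For the second, let $\eta:=4\cdot10^7D^2/N$ and $\beta:=\omega_{\rho^\est}(\eta)$.
With probability at least $15/16$ we have $H\le\eta$, and then $\Delta(\rho,\rho^\est)\le\beta$.
In the same event, every $\sigma$ with $H(\rho^\est,\sigma)\le\eta$ has $H(\rho,\sigma)\le4\eta$.
The triangle inequality for $\sqrt\Delta$ now gives $\beta\le4\omega_\rho(4\eta)$.
\end{proof}

By Proposition \ref{prop:lower}, Corollary \ref{cor:opt} and Eq.~\eqref{eq:scaling}, the quantity $\omega_\rho(1/N)$ gives both the locally optimal expected loss and the size of the smallest valid error bar at $\rho$.
The factors lost depend only on $d$, and not on $\rho$, $N$ or $\M$.
From now on $\Delta=\Delta^{\rm IF}$, and we call $\omega_\rho(1/N)$ the \emph{optimal infidelity} at $\rho$.

\subsection{Two boundary exponents}

Let $\mathcal E$ be the set of all elements of POVMs in $\M$.
We call $\M$ \emph{regular} if $\mathcal E$ is compact, does not contain $0$, and is semialgebraic, that is, described by finitely many polynomial equations and inequalities.
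Finite sets of POVMs with nonzero elements are regular, and so is the set of all product bases.
For regular $\M$ the traces of the elements are bounded below, so the numbers of outcomes are bounded above.

Fix a state $\rho$ with kernel $K\ne\{0\}$, and let $P$ be the projector onto $K$.
For a nonzero Hermitian matrix $A=PAP$, let $\theta(A)$ be the largest $\kappa\in[0,1/2]$ for which there is a constant $C$ with
\begin{equation}\label{eq:loj}
|\Tr[EA]|\le C\,(\Tr[E\rho])^{\kappa}\qquad\text{for all }E\in\mathcal E ,
\end{equation}
where $0^0=1$.
This is a \L ojasiewicz exponent, truncated at $1/2$.
It measures how quickly the signal from $A$ disappears as an outcome becomes unlikely.
We define
\begin{equation}
\theta_+:=\max_{A\ge0}\theta(A),\qquad \theta:=\max_{A}\theta(A),
\end{equation}
where both maxima run over nonzero Hermitian $A=PAP$.
Thus $0\le\theta_+\le\theta\le1/2$, and both numbers depend on $\rho$ only through $K$.
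The first maximum may be restricted to rank-one matrices, because $A\ge\ket u\bra u$ implies $\theta(A)\le\theta(\ket u\bra u)$.

We use three standard facts about semialgebraic sets \cite{BCR,vdD}.
They are closed under projections and Boolean operations.
A semialgebraic family of nonempty sets has a semialgebraic selection.
A bounded semialgebraic function of $t>0$ has, for small $t$, a convergent expansion in nonnegative powers of $t^{1/l}$ for some integer $l$.

\begin{lemma}\label{lem:exponent}
Let $\M$ be regular.
\begin{enumerate}
\item[(a)] The numbers $\theta(A)$, $\theta_+$ and $\theta$ exist and are rational.
We have $\theta(A)=0$ if and only if some $E\in\mathcal E$ has $\Tr[E\rho]=0$ and $\Tr[EA]\ne0$.
\item[(b)] If $\theta<1/2$, there are $c,t_0>0$ with the following property.
For every Hermitian $A=PAP$ and $0<t\le t_0$, some $E\in\mathcal E$ satisfies
\[
\Tr[E\rho]\le t,\qquad |\Tr[EA]|\ge c\,t^{\theta}\|A\| .
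\]
If $\theta_+<1/2$, the same holds with $\theta_+$ in place of $\theta$ for all such $A\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $f_A(t):=\max\{|\Tr[EA]|:E\in\mathcal E,\ \Tr[E\rho]\le t\}$, with the value $0$ if there is no such $E$.
This function is bounded, nondecreasing and semialgebraic.
Near $0$ it either vanishes or is asymptotic to $ct^\alpha$, with $c>0$ and rational $\alpha\ge0$.
Equation \eqref{eq:loj} says that $f_A(t)\le Ct^\kappa$ for all $t>0$.
So $\theta(A)$ is $1/2$ in the first case and $\min\{\alpha,1/2\}$ in the second.
It is zero exactly when $\lim_{t\downarrow0}f_A(t)>0$, and by compactness this limit is $f_A(0)$.
The sets $\{A:\theta(A)\ge\kappa\}\cup\{0\}$ are nested linear subspaces.
Hence $\theta(A)$ takes finitely many values, and both maxima exist.

(b) Let $\kappa<1/2$ be the exponent in question, and let $\mathcal A$ be the compact set of admissible $A$ with $\|A\|=1$.
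For each $A\in\mathcal A$, choose a semialgebraic curve $E(t)$ attaining $f_A(t)$ for small $t$.
It has an expansion
\[
E(t)=\sum_jt^{\alpha_j}E_j+o(t^\kappa)
\]
with finitely many distinct $\alpha_j\in[0,\kappa]$.
Since $\theta(A)\le\kappa<1/2$, we have $\Tr[E_jA]\ne0$ for some $j$.
This is an open condition on $A$.
By compactness, there are finitely many curves and a constant $c_1>0$ such that every $A\in\mathcal A$ has $|\Tr[E_jA]|\ge c_1$ for some coefficient of one of them.

For each of these curves, the functions $y^{\alpha_j}$ are linearly independent on $(0,1]$.
Equivalence of norms in finite dimension gives a constant $c_2>0$ with
\[
f_A(t)\ge\sup_{0<y\le1}|\Tr[E(yt)A]|\ge c_2\max_jt^{\alpha_j}|\Tr[E_jA]|-o(t^\kappa),
\]
uniformly in $A\in\mathcal A$.
Choosing the appropriate curve for each $A$, we obtain $f_A(t)\ge c_1c_2t^\kappa/2$ for all sufficiently small $t$.
\end{proof}

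\subsection{Expected infidelity near the boundary}

Fix a full-rank state $\nu$, which represents noise, and let
\begin{equation}
\rho_\delta:=(1-\delta)\rho+\delta\nu,\qquad0\le\delta\le1/2 .
\end{equation}
In the rest of the paper, $\lesssim$ denotes an inequality up to a positive constant that depends only on $\rho$, $\nu$ and $\M$, and $\asymp$ denotes such inequalities in both directions.
The constants never depend on $N$ or $\delta$.

\begin{theorem}\label{thm:law}
Let $\M$ be regular.
\begin{enumerate}
\item[(a)] The optimal infidelity at $\rho$ is
\begin{equation}
\omega_\rho(1/N)\asymp N^{-(1-\theta_+)} .
\end{equation}
It is of order $1/N$ if and only if $K$ is spanned by the ranges of those $E\in\mathcal E$ for which $\Tr[E\rho]=0$.
\item[(b)] For $\delta>0$ put $N^*:=\delta^{-1-2\theta}$. Then
\begin{equation}\label{eq:asymptotic}
\omega_{\rho_\delta}(1/N)\asymp\frac{\delta^{-2\theta}}N\qquad(N\ge N^*).
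\end{equation}
If $\theta=0$, this holds for all $N\ge1$. If $\theta>0$, then
\begin{equation}\label{eq:before}
\omega_{\rho_\delta}(1/N)\lesssim\Bigl(\delta^\theta+\sqrt{N/N^*}\Bigr)\frac{\delta^{-2\theta}}N\qquad(N\le N^*).
\end{equation}
\end{enumerate}
\end{theorem}

For $\theta>0$ and small $\delta$, the asymptotic law \eqref{eq:asymptotic} thus overestimates the error by a large factor whenever $N\ll N^*$.
In this sense $N^*$ is the amount of data both necessary and sufficient for asymptotic behavior.

The proof reduces both distances to the block of the perturbation on $K$.
Define $g(p,y):=y^2/(p+|y|)$, with $g(0,0):=0$.

\begin{lemma}\label{lem:block}
For a state $\sigma$, let $X:=\sigma-\rho_\delta$ and $A:=PXP$. Then
\begin{align}
H(\rho_\delta,\sigma)&\asymp\|X\|^2+\sup_{E\in\mathcal E}g\bigl(\Tr[E\rho]+\delta,\ \Tr[EA]\bigr),\label{eq:Hblock}\\
\Delta^{\rm IF}(\rho_\delta,\sigma)&\asymp\|X\|^2+g(\delta,\|A\|).\label{eq:IFblock}
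\end{align}
\end{lemma}

\begin{proof}
For $y\ge-p$ we have $g(p,y)/4\le(\sqrt{p+y}-\sqrt p)^2\le2g(p,y)$.
The function $g$ is homogeneous of degree one, decreasing in $p$ and increasing in $|y|$.
Since $\sqrt g/|y|$ decreases in $|y|$, the function $\sqrt g$ is subadditive in $y$.
Hence $g(p,y+y')\le2g(p,y)+2g(p,y')$.

Let $Q:=\openone-P$, so that $X-A=QX+PXQ$.
For any $E\ge0$ and $p=\Tr[E\rho_\delta]$, the Cauchy--Schwarz inequality gives
\[
|\Tr[E(X-A)]|^2\le4\|X\|^2\Tr[E]\Tr[EQ]\lesssim\|X\|^2\Tr[E]\,p .
\]
So $\sum_xg(p_x,\Tr[\Pi_x(X-A)])\lesssim\|X\|^2$ for every POVM, where $p_x=\Tr[\Pi_x\rho_\delta]$.
Informational completeness gives $H(\rho_\delta,\sigma)\gtrsim\|X\|^2$.
Combining these facts,
\begin{equation}\label{eq:sumblock}
H(\rho_\delta,\sigma)\asymp\|X\|^2+\sup_{\bm\Pi\in\M}\sum_xg(p_x,\Tr[\Pi_xA]).
\end{equation}
Regularity has not been used so far.
For regular $\M$ the sums have boundedly many terms and $p_x\asymp\Tr[\Pi_x\rho]+\delta$, which gives Eq.~\eqref{eq:Hblock}.

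Now apply Eq.~\eqref{eq:sumblock} to the set of all POVMs.
Since $p_x\gtrsim\delta\Tr\Pi_x$ and $|\Tr[\Pi_xA]|\le\|A\|\Tr\Pi_x$, the sum is $\lesssim g(\delta,\|A\|)$.
The projector onto an eigenvector of $A$ in $K$ with eigenvalue $\pm\|A\|$ has $p_x\le\delta$ and gives the reverse inequality.
Equation \eqref{eq:IFblock} follows from Eq.~\eqref{eq:bures}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Write $\eta=1/N$.

\emph{Upper bounds.}
Suppose that $H(\rho_\delta,\sigma)\le\eta$, and let $X,A$ be as in Lemma \ref{lem:block}.
Put $t:=\delta+\eta$.
Let $\kappa:=\theta$ if $\delta>0$, and $\kappa:=\theta_+$ if $\delta=0$; in the latter case $A=P\sigma P\ge0$.
We claim that
\begin{equation}
\|A\|\lesssim\epsilon:=t^{1/2-\kappa}\sqrt\eta .
\end{equation}
If $\kappa=1/2$ or $t>t_0$, this follows from $\|A\|\le\|X\|\lesssim\sqrt\eta$.
Otherwise take $E$ from Lemma \ref{lem:exponent}(b), and let $y=|\Tr[EA]|$.
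Equation \eqref{eq:Hblock} gives $y^2\lesssim\eta(t+y)$, so $t^\kappa\|A\|\lesssim y\lesssim\sqrt{\eta t}$.
This proves the claim, and Eq.~\eqref{eq:IFblock} yields
\begin{equation}\label{eq:upper}
\omega_{\rho_\delta}(\eta)\lesssim\eta+\frac{\epsilon^2}{\delta+\epsilon}.
\end{equation}
For $\delta=0$, the right-hand side is $\lesssim\eta^{1-\theta_+}$.
For $\eta\le\delta$, and in particular for $N\ge N^*$, it is $\lesssim\delta^{-2\theta}\eta$.
For $\theta=0$, it is at most $2\eta$, because $\epsilon\ge\eta$.
To obtain Eq.~\eqref{eq:before}, bound it by $\eta+\epsilon$.
The ratio $\epsilon/(\delta^{-2\theta}\eta)$ is $\lesssim\sqrt{N/N^*}$ when $\eta\le\delta$, and is $\lesssim\delta^{2\theta}\eta^{-\theta}\le\delta^\theta$ when $\eta\ge\delta$.

\emph{Lower bound for $\delta=0$.}
Take $A=PAP\ge0$ with $\Tr A=1$ and $\theta(A)=\kappa:=\theta_+$.
Let $\sigma=(1-\tau)\rho+\tau A$.
For $E\in\mathcal E$ put $p=\Tr[E\rho]$ and $y=\tau\Tr[EA]\lesssim\tau p^\kappa$.
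If $p>0$, then, since $\kappa/(1-\kappa)\in[0,1]$,
\[
g(p,y)\le y^{1/(1-\kappa)}p^{-\kappa/(1-\kappa)}\lesssim\tau^{1/(1-\kappa)} .
\]
If $p=0$, then $g(p,y)=y$, which vanishes for $\kappa>0$ and is $\lesssim\tau$ for $\kappa=0$.
Also $\|X\|^2\lesssim\tau^2\le\tau^{1/(1-\kappa)}$.
So $H(\rho,\sigma)\le\eta$ for $\tau=c\eta^{1-\kappa}$ with a small constant $c$, while $\Delta^{\rm IF}(\rho,\sigma)=\tau$.
The criterion in part (a) follows from Lemma \ref{lem:exponent}(a) applied to $A=\ket u\bra u$, $u\in K$.

\emph{Lower bounds for $\delta>0$.}
Take $A=PAP$ with $\|A\|=1$ and $\theta(A)=\theta$.
Let
\[
\sigma=\rho_\delta+\tau\bigl(A-\Tr[A]\,\rho\bigr),\qquad\tau=c\min\{\delta,\ \delta^{1/2-\theta}\sqrt\eta\}.
\]
For small $c$ this is a state, because $\rho_\delta\ge\delta\nu$.
Since $p^{2\theta}/(p+\delta)\le\delta^{2\theta-1}$, Eq.~\eqref{eq:Hblock} gives $H(\rho_\delta,\sigma)\lesssim\tau^2\delta^{2\theta-1}$, so $H(\rho_\delta,\sigma)\le\eta$ for small $c$.
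By Eq.~\eqref{eq:IFblock}, the infidelity is $\gtrsim\tau^2/\delta$.

In addition, $\omega_{\rho_\delta}(\eta)\ge\eta/2$.
Indeed, some state has infidelity at least $1/2$ with $\rho_\delta$, so by continuity some state has infidelity $\eta/2$, and Eq.~\eqref{eq:bures} applies to it.
Altogether
\begin{equation}\label{eq:lower}
\omega_{\rho_\delta}(\eta)\gtrsim\eta+\min\{\delta,\ \delta^{-2\theta}\eta\},
\end{equation}
which completes the proof of part (b).
\end{proof}

The known cases are easily recovered.
If $\M$ is finite, then $f_A$ is constant near $0$, so $\theta_+,\theta\in\{0,1/2\}$ in every dimension.
For one qubit with Pauli measurements, both exponents are $0$ at the six aligned pure states and $1/2$ at the others.
This gives the two orders of $N^*$ found in Ref.~\cite{STM}, now for optimal protocols; in the aligned case the order of the infidelity does not change at $N^*$.
If every $E\in\mathcal E$ is positive definite, as with depolarizing readout noise, then both exponents are $1/2$ at every rank-deficient state, in agreement with Ref.~\cite{Aasen}.
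Finally, $\theta=0$ means that $(\dim K)^2$ linearly independent elements have probability zero.
This is the sufficient condition proposed in Ref.~\cite{Struchalin}.
By Theorem \ref{thm:law}, it is the exact condition for a $1/N$ law that is uniform in $\delta$.

\section{Analysis of single-qubit measurements}\label{sec:local}

Let $d=2^n$, and let $\M$ consist of all products of one-qubit orthonormal bases.
Then $\mathcal E$ is the set of projectors onto product vectors, and $\M$ is regular.
By Theorem \ref{thm:law}(a), \emph{the optimal infidelity at $\rho$ is of order $1/N$ if and only if $K$ is spanned by product vectors.}
Table \ref{tab:states} lists the cases worked out below.

\begin{table}[htbp]
\caption{\label{tab:states}Orders of the optimal infidelity at $\rho$, and of $N^*$ at $\rho_\delta$, for adaptive single-qubit measurements on $n$ qubits.}
\begin{ruledtabular}
\begin{tabular}{lcc}
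State $\rho$ & Infidelity & $N^*$\\
\hline
Pure, genuinely multipartite entangled & $N^{-1}$ & $\delta^{-1}$\\
Pure, product across some bipartition & $N^{-1}$ & $\delta^{-2}$\\
Generic of rank $r<n$ & $N^{-1}$ & $\delta^{-1}$\\
Generic of rank $r=n$ & $N^{-1}$ & not computed\\
Generic of rank $n<r<2^n$ & $N^{-1/2}$ & $\delta^{-2}$\\
$\rho_{n,k}$ of Eq.~\eqref{eq:example} & $N^{-(1-k/n)}$ & $\delta^{-2}$\\
\end{tabular}
\end{ruledtabular}
\end{table}

All of these results remain true if arbitrary separable POVMs are allowed, including feedback between the qubits of one copy.
Such a POVM can be refined into elements $c_x\ket{\phi_x}\bra{\phi_x}$, with unit product vectors $\phi_x$ and $\sum_xc_x=d$.
Refinement does not decrease the Hellinger distance, so enlarging $\M$ in this way multiplies $H$ by at most $d$.
By Eq.~\eqref{eq:scaling}, $\omega$ changes by at most a factor $8d^2$.

We will use the following criterion twice.

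\begin{lemma}\label{lem:irr}
Let $Y$ be an irreducible complex affine variety, and let $\phi$ be a polynomial map on $Y$ whose values are product vectors spanning $K$.
Then $\theta=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:exponent}(a), it suffices to show that $A=PAP$ vanishes if $\bra\phi A\ket\phi=0$ on $Y$.
Expand $\phi=\sum_\alpha z^\alpha\phi_\alpha$ in holomorphic coordinates near a smooth point.
A nonempty open piece of $Y$ is Zariski dense, so the $\phi_\alpha$ span $K$.
Comparing coefficients of $\bar z^\alpha z^{\alpha'}$ gives $\bra{\phi_\alpha}A\ket{\phi_{\alpha'}}=0$ for all $\alpha,\alpha'$.
\end{proof}

\subsection{Nearly pure states}

A pure state is genuinely multipartite entangled if it is not a product across any bipartition of the qubits.

\begin{theorem}\label{thm:pure}
Let $n\ge2$ and $\rho=\ket\psi\bra\psi$. Then $\omega_\rho(1/N)\asymp1/N$.
For $0<\delta\le1/2$ and all $N\ge1$,
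\begin{equation}
\omega_{\rho_\delta}(1/N)\asymp
\begin{cases}
\dfrac1N&\text{if $\psi$ is genuinely multipartite entangled},\\[2ex]
\dfrac1N+\min\Bigl\{\delta,\dfrac1{\delta N}\Bigr\}&\text{otherwise}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The polynomial $f(\phi_1,\dots,\phi_n)=\langle\psi|\phi_1\otimes\dots\otimes\phi_n\rangle$ is homogeneous of degree one in each $\phi_i\in\mathbb C^2$.
Any factorization of $f$ therefore partitions the qubits.
So $f$ has no repeated factor, and it is irreducible exactly when $\psi$ is genuinely multipartite entangled.

Suppose that $u\in K$ is orthogonal to all product vectors in $K$.
The polynomial associated with $u$ vanishes on $\{f=0\}$.
By the Nullstellensatz it is divisible by $f$, and by degree it is a constant multiple of $f$.
Thus $u$ is proportional to $\psi$, and $u=0$.
Hence product vectors span $K$, and $\theta_+=0$.
If $f$ is irreducible, Lemma \ref{lem:irr} with $Y=\{f=0\}$ gives $\theta=0$, and Theorem \ref{thm:law} proves the first case.

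Now let $\psi=\psi_1\otimes\psi_2$ across some bipartition, and choose unit vectors $\chi_i\perp\psi_i$.
The matrix
\[
A=\ket{\psi_1\chi_2}\bra{\chi_1\psi_2}+\ket{\chi_1\psi_2}\bra{\psi_1\chi_2}
\]
is nonzero and supported on $K$.
Every unit product vector $\phi$ satisfies $|\bra\phi A\ket\phi|\le2|\langle\psi|\phi\rangle|$, so $\theta=1/2$.
Equation \eqref{eq:lower} gives the claimed lower bound, and Eq.~\eqref{eq:upper} gives the upper bound $\eta+\eta/\delta$, where $\eta=1/N$.

It remains to prove the upper bound $\eta+\delta$.
Fix unit product vectors $\phi^{(j)}$ that form a basis of $K$.
If $H(\rho_\delta,\sigma)\le\eta$, then $\bra{\phi^{(j)}}\sigma\ket{\phi^{(j)}}\le2\delta+2\eta$.
Since $\sigma\ge0$, this implies $\|P\sigma P\|\lesssim\delta+\eta$, and Eq.~\eqref{eq:IFblock} finishes the proof.
\end{proof}

For a noisy Bell, GHZ or W state, single-qubit measurements thus achieve the order $1/N$ throughout.
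For a noisy $\ket{00}$, the optimal infidelity stays at order $\delta$ over the whole range $\delta^{-1}\le N\le\delta^{-2}$.
The cause is the coherence between $\ket{01}$ and $\ket{10}$, which no product vector in the kernel detects.

\subsection{Generic states}

\begin{theorem}\label{thm:generic}
Let the support of $\rho$ be a uniformly random subspace of dimension $r<2^n$.
With probability one, $\theta_+=0$ if $r\le n$, and $\theta_+=\theta=1/2$ if $r>n$.
If $r<n$, then also $\theta=0$ with probability one.
\end{theorem}

\begin{proof}
We use the following form of Bertini's theorem \cite[Proposition 18.10]{Harris}.
If an irreducible complex projective variety of dimension $l\ge1$ spans its ambient space, then its section by a general hyperplane spans that hyperplane.
The section has dimension $l-1$, and it is irreducible if $l\ge2$.

The product vectors form an irreducible projective variety of dimension $n$ that spans the whole space, and $K$ is the intersection of $r$ independent random hyperplanes.
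So, almost surely, the product vectors in $K$ span $K$ for $r\le n$.
For $r<n$ they form an irreducible variety, and Lemma \ref{lem:irr} applies.
For $r=n$ they form finitely many rays, all of which a further hyperplane misses.
For $r>n$, therefore, $\Tr[E\rho]$ is bounded away from zero on $\mathcal E$, and $\theta(A)=1/2$ for every $A$.
\end{proof}

This proves that the rank threshold suggested in Ref.~\cite{Struchalin} is the exact one for generic states, over all adaptive protocols.

\subsection{States with intermediate exponents}

For integers $1\le k\le n/2$, let $\ket{W_k}$ be the normalized sum of the computational basis states $\ket z$ of Hamming weight $|z|=k$.
Define
\begin{equation}\label{eq:example}
\rho_{n,k}:=\binom nk^{-1}\Bigl(\ket{1\cdots1}\bra{1\cdots1}+\sum_{|z|=k}\ket z\bra z-\ket{W_k}\bra{W_k}\Bigr).
\end{equation}

\begin{theorem}\label{thm:rational}
The optimal infidelity at $\rho_{n,k}$ is of order $N^{-(1-k/n)}$.
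Consequently, the exponents that occur at rank-deficient states under adaptive single-qubit measurements are exactly the rational numbers in $[1/2,1]$.
\end{theorem}

\begin{proof}
The kernel $K$ is spanned by $\ket{W_k}$ and the product vectors $\ket z$ with $|z|\notin\{k,n\}$.
Any $u\in K$ that is not proportional to $\ket{W_k}$ overlaps one of these $\ket z$, so $\theta(\ket u\bra u)=0$.
Hence $\theta_+=\theta(\ket{W_k}\bra{W_k})$.

Let $\phi$ be a unit product vector with amplitudes $c_z$.
Let $\bar c$ be the average of the $c_z$ with $|z|=k$; it is a fixed multiple of $\langle W_k|\phi\rangle$.
Then
\begin{equation}\label{eq:pexample}
p:=\bra\phi\rho_{n,k}\ket\phi=\binom nk^{-1}\Bigl(|c_{1\cdots1}|^2+\sum_{|z|=k}|c_z-\bar c|^2\Bigr).
\end{equation}
Let $z_1,\dots,z_n$ be the cyclic shifts of the string $1^k0^{n-k}$.
Each position carries a $1$ in exactly $k$ of them.
Because $\phi$ is a product vector,
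\begin{equation}
c_{z_1}c_{z_2}\cdots c_{z_n}=c_{1\cdots1}^{\,k}\,c_{0\cdots0}^{\,n-k}.
\end{equation}
So $|c_{z_j}|\le|c_{1\cdots1}|^{k/n}$ for some $j$.
By Eq.~\eqref{eq:pexample},
\[
|\bar c|^2\le2|c_{z_j}|^2+2|c_{z_j}-\bar c|^2\lesssim p^{k/n}+p\lesssim p^{k/n},
\]
which proves $\theta_+\ge k/n$.

For $\phi\propto(\ket0+t\ket1)^{\otimes n}$ and $t\downarrow0$, we have $p\asymp t^{2n}$ and $|\bar c|^2\asymp t^{2k}$.
Hence $\theta_+=k/n$, and Theorem \ref{thm:law}(a) gives the rate.
The exponent $1$ occurs by Theorem \ref{thm:pure}.
No other exponents occur, by Lemma \ref{lem:exponent}(a) and Theorem \ref{thm:law}(a).
\end{proof}

These states have $\theta=1/2$, as listed in Table \ref{tab:states}.
For $n=2$ this follows from $\theta\ge\theta_+$.
For $n\ge3$, take $A=\ket{01\cdots1}\bra{1\cdots10}+\ket{1\cdots10}\bra{01\cdots1}$, for which $|\bra\phi A\ket\phi|\le2|c_{1\cdots1}|\lesssim\sqrt p$.

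The three-qubit state $\rho_{3,1}$ has rank three and optimal infidelity of order $N^{-2/3}$.
Suppose that a fraction $\tau$ of the W state is mixed into it.
No product outcome of probability zero responds to this change.
If all three measurement axes are tilted from the computational basis by a small angle $t$, however, the outcome $000$ acquires a signal of order $\tau t^2$ over a background of order $t^6$.
The best tilt is $t\asymp\tau^{1/4}$, and then $N\asymp\tau^{-3/2}$ trials are needed.
The optimal measurement is thus deliberately misaligned, by an angle of order $N^{-1/6}$.

At least three qubits are needed for an intermediate exponent.
If $\dim K=1$, then $K$ is spanned by a product vector or contains none, so $\theta_+\in\{0,1/2\}$.
For two qubits, the case $\dim K=3$ is covered by Theorem \ref{thm:pure}.
If $\dim K=2$, restrict the quadratic form $c_{00}c_{11}-c_{01}c_{10}$ to $K$.
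Its zeros are the product vectors in $K$, and they span $K$ unless the restriction is a square $\langle u|\cdot\rangle^2$ with $0\ne u\in K$.
In that case every unit product vector satisfies $|\langle u|\phi\rangle|^2\lesssim\|(\openone-P)\phi\|\lesssim\bra\phi\rho\ket\phi^{1/2}$, so $\theta_+=1/2$.

\section{Conclusions}\label{sec:conclusion}

For any informationally complete set of measurements, we have shown that one adaptive protocol attains the two-point lower bound at every state and every sample size, within a factor that depends only on the dimension.
For regular sets, the effect of nonnegativity is governed by two rational exponents of the kernel.
The optimal infidelity on the boundary is of order $N^{-(1-\theta_+)}$, and under full-rank noise of strength $\delta$ the asymptotic law holds from $N^*=\delta^{-1-2\theta}$ onward.
Single-qubit measurements already realize every rational value of $\theta_+$ in $[0,1/2]$.
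For nearly pure states, the value of $\theta$ is decided by genuine multipartite entanglement.

Our results concern orders of magnitude.
The constants in Theorems \ref{thm:law}--\ref{thm:rational} depend on the state and the number of qubits, and we have not studied the cost of computing the designs.
We also leave open whether the second exponent $\theta$ can lie strictly between $0$ and $1/2$ for single-qubit measurements.

\end{document}
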